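# On a Short Proof of the Convergence Properties of the Subspace Constrained Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subspace constrained mean shift (SCMS) algorithm searches for ridges of a kernel density estimate by taking projected mean shift steps. Aliyari Ghassabeh, Linder, and Takahara studied it for smooth, radially symmetric kernels with a positive, nonincreasing, convex profile. They proved that the density values along its output sequence are nondecreasing and convergent, and that the steps and the projected gradients tend to zero. This note derives their theorem in full from a single inequality with one free parameter. One value of the parameter gives the ascent property, and a second value shows that the steps vanish. The proof needs no boundedness of the iterates and no estimate of their distance from any data point. Under the same conditions, the inequality also bounds the sum of the squared step lengths. When the algorithm starts at a data point, this bound depends only on the profile, the bandwidth, and the sample size.

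*Keywords:* Subspace constrained mean shift, principal curves, kernel density estimate, convexity, stopping criteria.

## 1. Introduction

High dimensional data often concentrate around a curve or a surface, and recovering this object is a basic task of unsupervised learning. The principal curves of Hastie and Stuetzle [1] describe it through conditional means. Ozertem and Erdogmus [2] proposed to describe it instead as a ridge of the probability density function (pdf). To locate ridges they used the subspace constrained mean shift (SCMS) algorithm, which projects each step of the mean shift (MS) algorithm [3], [4] onto a subspace determined by the local curvature of the estimated pdf.

Aliyari Ghassabeh *et al.* [5, Proposition 2] established the basic global properties of this algorithm. For a smooth kernel with a positive, nonincreasing, convex profile, and for any starting point, the density values converge monotonically, while the steps and the projected gradients tend to zero. Later work addresses finer questions. Zhang and Chen [6] obtained linear convergence near a ridge under additional regularity conditions. Qiao and Polonik [7] showed that the algorithm can miss parts of a ridge, and Qiao [8], again under regularity conditions, identified a "stable ridge" as its target.

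The proof in [5] follows Comaniciu and Meer [4] in bounding the profile from below by its tangent lines, a device that Fashing and Tomasi [9] interpreted as bound optimization. The gain in density at each iteration is thereby shown to be at least the squared step length times a sum of weights. One must then prove that these sums stay away from zero. In [5] this is done by showing that the iterates are bounded, hence within a fixed distance of all data points, and estimating the weights at that distance. For the MS algorithm, Yamasaki and Tanaka [10, Proposition 1] show instead that at each iteration some data point has a weight above a fixed constant.

The aim of this note is to remove that second stage. We add a constant $r\ge 0$ to every squared distance before applying the tangent bound. The computation is no longer than before, but it now proves both estimates: the case $r=0$ is the ascent inequality, and one sufficiently large $r$ gives the lower bound on the weights. We have not seen this use of the parameter in earlier work. No result from the papers above is assumed in the proofs.

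## 2. The Mean Shift Algorithm

Given data $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^D$ and a bandwidth $h>0$, consider the kernel density estimate

$$
\hat f(\boldsymbol x)=\frac{c}{nh^D}\sum_{i=1}^n k\Big(\Big\|\frac{\boldsymbol x-\boldsymbol x_i}{h}\Big\|^2\Big), \tag{1}
$$

where $c>0$ and the kernel $c\,k(\|\boldsymbol x\|^2)$ integrates to one. We assume that the profile $k$ is positive, nonincreasing, convex, and differentiable on $[0,\infty)$, and we write $g=-k'$. Thus $0\le g\le g(0)$, and $k$ lies above its tangent lines:

$$
k(u)\ge k(t)+g(t)(t-u),\qquad t,u\ge 0. \tag{2}
$$

Since the kernel is integrable, $\inf k=0$.

The MS algorithm repeatedly moves a point $\boldsymbol y$ by the vector

$$
\boldsymbol m(\boldsymbol y)=\frac{\sum_{i=1}^n g\big(\|\frac{\boldsymbol y-\boldsymbol x_i}{h}\|^2\big)(\boldsymbol x_i-\boldsymbol y)}{\sum_{i=1}^n g\big(\|\frac{\boldsymbol y-\boldsymbol x_i}{h}\|^2\big)}. \tag{3}
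$$

This vector is well defined, because $g(t)=0$ would give $\inf k\ge k(t)>0$ by (2).

## 3. The Subspace Constrained Mean Shift Algorithm

Fix a target dimension $0\le d<D$ and a starting point $\boldsymbol y_1$. The $j$th iteration of the SCMS algorithm consists of two steps.

1. Select a $D\times(D-d)$ matrix $\boldsymbol V_j$ with orthonormal columns. In [2], the columns are eigenvectors belonging to the $D-d$ largest eigenvalues of the Hessian of $-\log\hat f$ at $\boldsymbol y_j$. Three other choices are studied in [5].

2. Set

$$
\boldsymbol y_{j+1}=\boldsymbol y_j+\boldsymbol V_j\boldsymbol V_j^T\boldsymbol m(\boldsymbol y_j). \tag{4}
$$

In practice one stops once $\|\boldsymbol y_{j+1}-\boldsymbol y_j\|$, or alternatively $\|\boldsymbol V_j^T\nabla\hat f(\boldsymbol y_j)\|$, falls below a threshold $\epsilon>0$. The following theorem of [5] concerns the infinite sequence obtained without stopping, and it shows that both tests eventually succeed. Our proof appears in the Appendix.

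**Proposition 1.** *Let $\hat f$ be the pdf (1), where $k$ is positive, nonincreasing, convex, and differentiable on $[0,\infty)$. Let $\{\boldsymbol y_j\}$ satisfy (4), with any starting point and any matrices $\boldsymbol V_j$ having orthonormal columns. Then*

(i) *$\{\hat f(\boldsymbol y_j)\}$ is nondecreasing and has a finite limit;*

(ii) *$\|\boldsymbol y_{j+1}-\boldsymbol y_j\|\to0$ as $j\to\infty$;*

(iii) *$\|\boldsymbol V_j^T\nabla\hat f(\boldsymbol y_j)\|\to0$ as $j\to\infty$.*

**Remarks.**

(a) In [5] the function $\varphi(t)=k(t^2)$ is assumed to be twice continuously differentiable on $\mathbb R$, so that the Hessian in Step 1 exists. This implies our differentiability condition. Indeed, $k(u)=\varphi(\sqrt u)$ is differentiable for $u>0$, and since $\varphi$ is even, Taylor's formula gives $k'(0)=\varphi''(0)/2$. Hence Proposition 1 contains all of [5, Proposition 2], together with the extension to arbitrary $\boldsymbol V_j$ noted in [5, Section 5].

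(b) The proof rests on inequality (6) of the Appendix. Its case $r=0$ is inequality (10) of [5], obtained here by expanding a square in place of the variance decomposition used there. The deduction of (iii) from (ii) is also that of [5]. The new element is the parameter $r$, which reduces the proof of (ii) to a substitution.

(c) The parameter has a geometric meaning. Take $h=1$ and regard $\mathbb R^D$ as a hyperplane in $\mathbb R^{D+1}$. The left side of (6) is then the kernel average at height $\sqrt r$ above $\boldsymbol y_{j+1}$. At a large height this average is small, wherever the iterate and the data lie in the hyperplane. For this reason their positions never have to be examined.

(d) Profiles with bounded support, such as the biweight profile $k(t)=\max(1-t,0)^2$, can be included if $\hat f(\boldsymbol y_1)>0$ and the other conditions on $k$ hold. The observation after (3) shows that $g(t)>0$ whenever $k(t)>0$, so $\boldsymbol m$ is defined wherever $\hat f>0$. By induction, inequality (7) of the Appendix keeps the iterates in this set, and the rest of the proof is unchanged.

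## 4. Bounds on the Number of Iterations

The same two values of $r$ give a quantitative form of part (ii). This result is also proved in the Appendix, and it is not needed for Proposition 1.

**Proposition 2.** *Under the conditions of Proposition 1, put $a=h^D\hat f(\boldsymbol y_1)/c$ and let $R>0$ satisfy $k(R)<a$. Then*

$$
\sum_{j=1}^\infty\|\boldsymbol y_{j+1}-\boldsymbol y_j\|^2\le h^2R\,\log\frac{k(0)-k(R)}{a-k(R)}. \tag{5}
$$

*In particular, if $\boldsymbol y_1$ is a data point and $k(R)\le k(0)/(2n)$, then the sum is at most $h^2R\log(2n)$.*

In the latter case at most $h^2R\log(2n)/\epsilon^2$ steps can have length $\epsilon$ or more. For a given profile, this count involves neither the dimension nor the positions of the data. By comparison, the constant in the proof in [5] is proportional to $g(\rho^2/h^2)$, where $\rho$ bounds all distances between iterates and data points, so it deteriorates as the data spread out.

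## 5. Discussion

For the kernels considered here, one application of convexity accounts both for the ascent of the SCMS algorithm and for its termination. The argument uses nothing about the projections except that they are orthogonal. Like [5], it does not establish convergence of the sequence $\{\boldsymbol y_j\}$ itself, since square summable steps need not be summable. For results on that question under further assumptions, see [6] and [8].

## Appendix

*Proof of Proposition 1.* Dividing all $\boldsymbol x_i$ and $\boldsymbol y_j$ by $h$, and keeping the matrices $\boldsymbol V_j$, multiplies each quantity in (i)–(iii) by a positive constant. We may therefore take $h=1$ and replace $\hat f$ by

$$
F(\boldsymbol y)=\frac1n\sum_{i=1}^n k(\|\boldsymbol x_i-\boldsymbol y\|^2),\qquad 0<F\le k(0).
$$

Fix $j$ and write

$$
\boldsymbol s_j=\boldsymbol y_{j+1}-\boldsymbol y_j,\qquad t_i=\|\boldsymbol x_i-\boldsymbol y_j\|^2,\qquad G_j=\frac1n\sum_{i=1}^n g(t_i).
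$$

Since $\boldsymbol s_j$ is an orthogonal projection of $\boldsymbol m(\boldsymbol y_j)$, we have $\boldsymbol s_j^T\boldsymbol m(\boldsymbol y_j)=\|\boldsymbol s_j\|^2$. Hence, for every $r\ge0$, the tangent bound (2) at $t=t_i$ and the definition (3) give

$$
\begin{aligned}
\frac1n\sum_{i=1}^n k\big(\|\boldsymbol x_i-\boldsymbol y_{j+1}\|^2+r\big)
&\ge F(\boldsymbol y_j)+\frac1n\sum_{i=1}^n g(t_i)\big(2\boldsymbol s_j^T(\boldsymbol x_i-\boldsymbol y_j)-\|\boldsymbol s_j\|^2-r\big)\\
&=F(\boldsymbol y_j)+G_j\big(\|\boldsymbol s_j\|^2-r\big).
\end{aligned} \tag{6}
$$

At $r=0$ this reads

$$
F(\boldsymbol y_{j+1})-F(\boldsymbol y_j)\ge G_j\|\boldsymbol s_j\|^2\ge0. \tag{7}
$$

As $F\le k(0)$, part (i) follows, and $G_j\|\boldsymbol s_j\|^2\to0$.

Since $\inf k=0$, there is an $R>0$ with $k(R)<F(\boldsymbol y_1)$. At $r=R$ the left side of (6) is at most $k(R)$, so

$$
G_j\big(R-\|\boldsymbol s_j\|^2\big)\ge F(\boldsymbol y_j)-k(R). \tag{8}
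$$

Thus $G_j\ge\big(F(\boldsymbol y_1)-k(R)\big)/R>0$ for all $j$, which proves (ii).

Finally, the chain rule gives $\nabla F(\boldsymbol y_j)=2G_j\boldsymbol m(\boldsymbol y_j)$. Therefore

$$
\|\boldsymbol V_j^T\nabla F(\boldsymbol y_j)\|=2G_j\|\boldsymbol s_j\|\le2g(0)\|\boldsymbol s_j\|\to0,
$$

which is (iii). □

*Proof of Proposition 2.* Rescale as above, so that $a=F(\boldsymbol y_1)$, and let $E_j=F(\boldsymbol y_j)-k(R)>0$. By (8) we have $\|\boldsymbol s_j\|^2<R$. Eliminating $G_j$ between (7) and (8) gives

$$
\frac{E_{j+1}}{E_j}\ge1+\frac{\|\boldsymbol s_j\|^2}{R-\|\boldsymbol s_j\|^2}=\Big(1-\frac{\|\boldsymbol s_j\|^2}{R}\Big)^{-1}\ge e^{\|\boldsymbol s_j\|^2/R}.
$$

Take logarithms, sum over $j$, and use $E_j\le k(0)-k(R)$. Undoing the rescaling supplies the factor $h^2$ in (5). If $\boldsymbol y_1$ is a data point, then $a\ge k(0)/n$. The condition $k(R)\le k(0)/(2n)$ then gives $a-k(R)\ge k(0)/(2n)$, so the ratio in (5) is at most $2n$. □
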